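# When Server-side Synchronization Destabilizes Split Federated Learning: A Sharp Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Split federated learning (SFL) synchronizes the server-side layers in every round and aggregates the client-side layers periodically. Existing convergence bounds improve as the cut becomes shallower, which suggests that the extra synchronization is harmless. We show that, with non-convex client losses, SFL can diverge on a problem that both centralized training and FedAvg solve. We then determine the size of this effect for quadratic losses. With $N$ clients, splitting the model can shorten the longest stable aggregation interval by a factor $\ln N+o(1)$, and by no more. Between two interior cuts the factor is $(1+o(1))\ln(NJ)$, where $J\gg\ln N$ is the interval tolerated by the deeper cut. For random intervals there is a dichotomy: the cuts are always ordered if a Hankel matrix of the interval distribution is positive semidefinite, and otherwise the set of stable cuts can be arbitrary. Finally, we give an aggregation rule that is safe for every cut and extends to non-quadratic losses.

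## I. Introduction

Federated averaging (FedAvg) [2] requires each device to train a complete model. Split federated learning (SFL) [3] lowers this burden by moving the layers above a cut to a server. In the AdaptSFL framework of Lin *et al.* [1], the common server-side layers are synchronized in every round, since this costs no communication. The other layers are aggregated every $I$ rounds. Model splitting (MS) and client-side model aggregation (MA) are then adapted to the available resources.

This design rests on a convergence bound whose drift term is proportional to $I^2\sum_{j\le L_c}G_j^2$. Here $L_c$ is the deepest cut and $G_j$ bounds the gradients of layer $j$. The bound places SFL between centralized training and FedAvg, with shallower cuts closer to the former. An ordering of upper bounds, however, need not order the algorithms. We therefore ask:

*If training is stable at one cut, can moving more layers to the server make it diverge? If so, how much more often must the clients aggregate?*

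The question matters for any controller that moves the cut during training. Our contributions are as follows.

- For quadratic losses with arbitrary heterogeneity and possibly indefinite client Hessians, we prove that stability passes to every shallower cut once the interval is shortened by a logarithmic factor. The result allows mini-batch noise.
- We show that the logarithm is necessary, with the exact leading constant for full-batch training. Where FedAvg is stable, SFL can multiply the error by $(1+o(1))N/(e\ln N)$ per period, and this is also sharp.
- We characterize the interval distributions under which a shallower cut is never less stable. Among fixed intervals, only $I=1$ and $I=2$ qualify.
- We derive an MA rule that covers arbitrary changes of cut, for smooth non-convex clients with a strongly convex average.

Section II reviews related work and Section III gives the model. Section IV contains the stability analysis. Sections V and VI formulate and address the choice of a safe interval. Section VII works out an example, and Section VIII concludes.

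## II. Related Work

The closest analyses are those of AdaptSFL [1] and of Zhao *et al.* [4], who allow client-specific cuts that change at every step. Both assume bounded gradient second moments, and both obtain upper bounds that favor shallow cuts. Han *et al.* [5] analyze two other SFL protocols. Dachille *et al.* [6] show that one of these is independent of the cut, and observe that the other usually, but not always, benefits from a shallow cut. Our examples contradict none of these theorems. In particular, quadratics do not have globally bounded gradients.

For FedAvg, Glasgow *et al.* [7] prove worst-case lower bounds with convex clients. Charles and Konečný [8] describe local updates on quadratics through functions of the client Hessians, and Wang [9] obtains an exact trade-off between bias and conditioning in that framework. We use the same spectral viewpoint. Our stability criterion is of the kind used for SGD by Wu *et al.* [10], and Khandelwal *et al.* [11] study the edge of stability in federated training. Convex averages of non-convex losses are a standard model [12], and random communication times appear in [13], [14]. To our knowledge, the stability thresholds of different cuts have not been compared before.

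We also use classical matrix analysis. The connection between compressions and operator convexity is due to Davis [15]; see [16]. Comparing a function with a tractable majorant is in the spirit of the Mond–Pečarić method [17]. Our question resembles the one asked by Peres and Winkler [18] about extra updates in Markov chains.

## III. The SFL Framework

### A. System Model

There are $N\ge2$ clients and a model $w\in\mathbb R^d$ with $L\ge2$ layers. Client $i$ has loss $f_i(w)=\mathbb E F_i(w;\xi_i)$, and $f=\frac1N\sum_i f_i$. Mini-batches are i.i.d. across rounds.

In AdaptSFL, every layer up to the deepest cut has one copy per client, wherever that copy is stored. The iterates therefore depend on the MS decision only through this depth, which we denote by $\ell$. We include $\ell=0$ (centralized training) and $\ell=L$ (FedAvg).

The state is a tuple $y=(y_1,\dots,y_N)$ of models, with inner product $\frac1N\sum_i\langle y_i,y_i'\rangle$. Let $V_\ell$ consist of the tuples that agree on all layers above $\ell$, so that
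$$V_0\subset V_1\subset\dots\subset V_L .$$
Let $P_\ell$ be the orthogonal projection onto $V_\ell$. We identify $V_0$ with $\mathbb R^d$ and write $\bar y=P_0y$ and $y^\perp=y-\bar y$.

The *compression* of an operator $X$ to a subspace with projection $P$ is $PXP$, acting on that subspace. In operator expressions, a scalar denotes a multiple of the identity.

### B. Training Procedure

A period starts from a common model $y^0=w$ and has two stages.

*a. Split training.* For $t=1,\dots,I$,
$$y^t=P_\ell\big(y_i^{t-1}-\gamma\nabla F_i(y_i^{t-1};\xi_i^t)\big)_{i=1}^N .$$

*b. Client-side MA.* The next period starts from $w^+=P_0y^I$.

This is Algorithm 1 of [1].

## IV. Stability Analysis of SFL

**Assumption 1 (Quadratic losses).** *Each $F_i(\cdot;\xi)$ is quadratic, with Hessian $H_i(\xi)$ and an arbitrary linear term.*

**Assumption 2 (Step size).** *$\|H_i(\xi)\|\le\beta$ and $0<\gamma\le1/\beta$.*

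Thus the matrices $Z_i=1-\gamma H_i(\xi_i)$ satisfy $0\preceq Z_i\preceq2$. No client is assumed convex. In the full-batch case, these assumptions also describe the linearization of any $C^2$ model at a point that is stationary for every client.

Fix a moment order $k\in\{1,2\}$ and let $Z=\bigoplus_iZ_i$. Write $[X]_\ell$ for the compression of $X$ to $V_\ell^{\otimes k}$, and define
$$B_\ell=[\mathbb E Z^{\otimes k}]_\ell,\qquad M_\ell(I)=[B_\ell^{\,I}]_0,\qquad \rho_\ell(I)=\|M_\ell(I)\|.$$
The operators $B_\ell$ and $M_\ell(I)$ are positive semidefinite.

**Lemma 1.** *Let $\Delta_n$ be the difference after $n$ periods between two runs that use the same mini-batches. Then*
$$\mathbb E\,\Delta_n^{\otimes k}=M_\ell(I)^n\Delta_0^{\otimes k}.$$
*Moreover, $\rho_\ell(I)^{1/I}$ is nondecreasing in $I$.*

*Proof.* See Appendix A.

We call $(\ell,I)$ *stable* if $\rho_\ell(I)<1$. For $k=2$ this is mean-square stability. For full-batch training, $\rho_\ell(I)<1$ gives linear convergence to a unique fixed point, whereas $\rho_\ell(I)>1$ gives exponential divergence from almost every initialization.

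By Lemma 1, the stable intervals are those up to some $J_\ell\in\{0,1,\dots,\infty\}$, the *longest stable interval* of cut $\ell$. The lemma also shows that $f$ is strongly convex if any configuration is stable. In our examples the linear terms vanish, so stable runs converge to the minimizer of $f$.

The next lemma identifies functions of $B_\ell$ that are ordered by the cut.

**Lemma 2.** *Let $\ell<m$ and $1-sB_m\succ0$. If $h(z)$ is an affine function plus a nonnegative multiple of $z^2/(1-sz)$, then $[h(B_\ell)]_0\preceq[h(B_m)]_0$. This includes $h(z)=z/(1-sz)$ when $s\ge0$.*

*Proof.* See Appendix A.

The following lemma limits how much growth one aggregation can remove.

**Lemma 3.** *For $1\le m\le L$ and $J\ge1$, we have $\|B_m\|^J\le Q\,\rho_m(J)$, where*
$$Q=\begin{cases}N^k,& m=L,\\ 6NJ,& m<L,\ k=1,\\ 144N^4J^2,& m<L,\ k=2.\end{cases}\tag{1}$$

*Proof.* See Appendix B.

For $Q>1$, define
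$$\Lambda(Q)=\Big(\frac1{\ln Q}-\frac1{Q-1}\Big)^{-1}.$$
Then $\ln Q<\Lambda(Q)\le\ln Q+2$, and $\Lambda(Q)=\ln Q+o(1)$ as $Q\to\infty$.

**Theorem 1 (Logarithmic law).** *Under Assumptions 1 and 2, let $(m,J)$ be stable and let $Q$ be given by (1). For every cut $\ell<m$ and every interval $I\le J/\Lambda(Q)$,*
$$M_\ell(I)\preceq1-\frac IJ+\frac IJ\,M_m(J).\tag{2}$$
*In particular,*
$$\frac{1-\rho_\ell(I)}I\ge\frac{1-\rho_m(J)}J>0,\qquad J_\ell\ge\Big\lfloor \frac J{\Lambda(Q)}\Big\rfloor .$$

*Proof.* See Appendix C.

For $k=1$, neither logarithm can be improved.

**Theorem 2 (Sharpness).** *Let $k=1$.*

*(a) Over all $N$-client instances with $J_L<\infty$ and all cuts $\ell$,*
$$\sup\frac{J_L}{J_\ell+1}=\ln N+o(1)\qquad(N\to\infty).$$
*The lower bound uses one scalar parameter on each side of the cut.*

*(b) Let $J\to\infty$, and let $N=N(J)\ge2$ satisfy $\ln N=o(J)$. There are three-layer instances with four parameters for which*
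$$J_2\ge J,\qquad J_1=(1+o(1))\frac J{\ln(NJ)} .$$

*Proof.* See Appendix D.

**Remark:** These examples are full-batch, so they have the same thresholds for $k=2$. The mean-square versions of Theorem 1 are therefore asymptotically tight within factors 2 and 4, respectively.

We next determine how fast SFL can diverge if the interval is left unchanged.

**Theorem 3 (Worst-case amplification).** *Let $k=1$. Over all $N$-client instances, cuts $\ell$ and intervals $I$ with $\rho_L(I)<1$,*
$$\sup\rho_\ell(I)=(1+o(1))\frac N{e\ln N}\qquad(N\to\infty).$$

*Proof.* See Appendix E.

**Insights:** Negative curvature makes some modes grow between aggregations. A deep cut can tolerate growth by a factor of nearly $Q$, because averaging discards almost all of such a mode. Synchronizing one more layer can tie the mode to the shared parameters, and then only constant growth is tolerated. Growing by a factor $Q$ takes $\ln Q$ times as long as growing by a factor $e$. By Theorem 2(b), the resulting loss between interior cuts is unbounded even with two clients.

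Finally, we ask which schedules rule out such reversals. Let the intervals be i.i.d. with law $\pi=(\pi_n)_{n\ge1}$, independently of the mini-batches. Suppose that $G(z)=\sum_n\pi_nz^n$ is finite for some $z>1$. The moment formula of Lemma 1 then holds with $M_\ell(\pi)=\sum_n\pi_nM_\ell(n)$, whose norm we denote by $\rho_\ell(\pi)$.

**Theorem 4 (Dichotomy).** *Consider the Hankel matrix $(\pi_{i+j})_{i,j\ge1}$.*

*(a) If it is positive semidefinite, then*
$$M_0(\pi)\preceq M_1(\pi)\preceq\dots\preceq M_L(\pi)$$
*on every instance with $G(\|B_L\|)<\infty$.*

*(b) Otherwise, for any real numbers $r_1,\dots,r_L$, there are full-batch two-client instances, indexed by small $\epsilon>0$, with $\rho_0(\pi)<1$ and*
$$\rho_\ell(\pi)=1+k\,r_\ell\,\epsilon^2+O(\epsilon^3),\qquad \ell=1,\dots,L.$$
*In particular, the stable cuts in $\{1,\dots,L\}$ can form any prescribed subset.*

*Proof.* See Appendix F.

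**Corollary 1.** *Geometric intervals fall under (a). A bounded interval distribution falls under (a) if and only if it is supported on $\{1,2\}$.*

**Insights:** Case (b) covers every fixed $I\ge3$. It also covers the benchmark in [1] that draws $I$ at random from $1$ to $25$. Geometric aggregation restores the ordering of the cuts, but it does not repair an unstable configuration. Indeed, $G(z)\ge z^I$ for any law with mean $I$, so randomization never lowers $\rho_\ell$ at a fixed cut. Stability has to be restored by shortening the interval.

## V. Problem Formulation

An adaptive controller changes the cut as resources vary. It therefore needs a cap on the interval that is valid for every cut. We now drop Assumption 1 and use full gradients.

**Assumption 3 (Curvature bounds).** *Each $f_i$ is $\beta$-smooth and $0<\gamma\le1/\beta$. There are symmetric, possibly indefinite, matrices $A_i$ such that $\gamma f_i(w)-\frac12\langle w,A_iw\rangle$ is convex and $\sum_iA_i\succ0$.*

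Let $w^*$ minimize $f$. Let $\zeta_\ell^2$ be the average over clients of the squared norm of the first $\ell$ layers of $\nabla f_i(w^*)$. We seek
$$\mathcal P:\quad\max_{\bar I,\ \mu>0}\ \bar I$$
subject to the following constraint for all $w$, all cuts $\ell$ and all $I\le\bar I$:
$$\mathrm{C1}:\quad(1+\mu I)\|w^+-w^*\|^2\le\|w-w^*\|^2+4\gamma^2I^2\zeta_\ell^2 .$$

Constraint C1 can be iterated along any sequence of cuts and intervals $I_1,\dots,I_n\le\bar I$. The model $w_n$ after $n$ periods then satisfies
$$\|w_n-w^*\|^2\le\frac{\|w_0-w^*\|^2}{\prod_{j=1}^n(1+\mu I_j)}+\frac{4\gamma^2\bar I\,\zeta_L^2}{\mu}.$$

## VI. Solution Approach

We obtain a feasible cap from a test that does not involve the cut. For $T,\mu>0$, consider
$$1+TA_i\succ0\ \ \text{for all } i,\qquad\frac1N\sum_{i=1}^NA_i(1+TA_i)^{-1}\succeq\mu .\tag{3}$$
These matrices are the Hessians of Moreau envelopes, which also arise in proximal and penalized formulations of federated learning [8], [14]. They decrease with $T$, so the admissible range of $T$ can be found by bisection.

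**Theorem 5.** *Under Assumption 3:*

*(a) If (3) holds, then C1 holds for every cut and every $I\le T/4$.*

*(b) Suppose that $\big\|\frac1N\sum_i(1-A_i)^J\big\|\le1-g$ for some $g>0$ and some integer $J>\Lambda(N)$. Then (3) holds with $T=J/\Lambda(N)-1$ and $\mu=g/J$.*

*Proof.* See Appendix G.

The hypothesis of (b) says that FedAvg with interval $J$ is stable on the quadratic lower models. The cap needs neither bounded gradients nor $\gamma\beta I\le1$. We do not claim that it solves $\mathcal P$ on every instance. By Theorem 2(a), however, no cap that depends only on $N$ and $J$ can exceed it by more than a factor $4+o(1)$, as $J\to\infty$ and then $N\to\infty$.

## VII. Performance Evaluation

We evaluate one instance in closed form. Let $N=20$ and $\gamma=1$. The model is $w=(c,u)$, with $c$ in layer 1 and $u$ in layer 2. Set
$$Z_1=\frac{1.03}{10}\begin{pmatrix}9&3\\3&1\end{pmatrix},\qquad Z_i=\frac1{10}\begin{pmatrix}1&-3\\-3&9\end{pmatrix}\quad(i\ge2).$$
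Nineteen clients are convex. The remaining one has Hessian eigenvalues $1$ and $-0.03$.

At cut 1, the recursion for $(u,c_1,c_2)$ has characteristic polynomial $z(z^2-1.88715z+0.8858)$. Starting from $w=(0,1)$, it gives
$$u^t\approx0.56757\,(1.010908)^{t-1}+0.29258\,(0.876242)^{t-1},\qquad t\ge1.$$
Since $\rho_1(I)\ge u^I$, we obtain the following values for $k=1$. The lower bound 28 comes from Theorem 1.

| Method | $\rho_\ell(100)$ | Longest stable interval |
|---|---|---|
| Centralized ($\ell=0$) | $0.006$ | $\infty$ |
| SFL ($\ell=1$) | at least $1.66$ | between $28$ and $53$ |
| FedAvg ($\ell=2$) | $0.961$ | $101$ |

The same matrices arise from the two-layer network $\hat y=cx_1+u(x_2+cx_3)$ with squared loss. Choose the samples so that $f_i=\frac1{20}(3c+u)^2$ for $i\ge2$ and
$$f_1=\tfrac12\big(\sqrt{0.073}\,c-\sqrt{0.897}\,u\big)^2+\tfrac12(uc-y_0)^2,$$
where $y_0=0.309-\sqrt{0.073\cdot0.897}$. The origin is stationary for every client, with Hessians $1-Z_i$, and it is the unique global minimizer of $f$. At $I=100$ it is locally attracting for centralized training and FedAvg, and unstable for SFL.

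## VIII. Conclusions

Server-side synchronization can make SFL diverge where FedAvg converges. For full-batch training on quadratics, the worst-case increase in aggregation frequency needed to restore stability is asymptotically $\ln N$ relative to FedAvg, and $\ln(NJ)$ relative to an interior cut. A Hankel condition identifies exactly the i.i.d. schedules under which the cuts are always ordered.

The sharp results concern quadratic losses and local stability, and the non-quadratic guarantee requires a strongly convex average. The exact constants under mini-batch noise remain open. We have not measured how often the reversal occurs in large networks.

## Appendix

### A. Proofs of Lemmas 1 and 2

In each round, the difference between the two runs is multiplied by an independent copy of $P_\ell ZP_\ell$. The expected $k$-th tensor power of this operator is $B_\ell$. Aggregation applies $P_0$, which gives the moment formula. For a unit vector $v\in V_0^{\otimes k}$, the number $\langle v,B_\ell^Iv\rangle$ is the $I$-th moment of a probability measure on $[0,\infty)$. Its $I$-th root is therefore nondecreasing. Maximizing over $v$ proves Lemma 1.

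For Lemma 2, note that $B_\ell$ is a compression of $B_m$, so affine functions give equality. For $X\succ0$,
$$\langle v,X^{-1}v\rangle=\max_y\{2\langle v,y\rangle-\langle y,Xy\rangle\}.$$
Restricting $y$ to a subspace cannot increase the maximum. Hence $[(1-sB_\ell)^{-1}]_0\preceq[(1-sB_m)^{-1}]_0$. For $s\ne0$, the claim follows from
$$\frac{z^2}{1-sz}=\frac1{s^2}\Big(\frac1{1-sz}-1-sz\Big).$$
For $s=0$, it follows from $\|B_\ell v\|\le\|B_mv\|$. ∎

### B. Proof of Lemma 3

The operator $B_L$ is block diagonal, with one positive semidefinite block for each $k$-tuple of clients. The matrix $M_L(J)$ is the average of the $J$-th powers of these $N^k$ blocks. This proves the case $m=L$.

Let $m<L$ and assume $B_m\ne0$. Put
$$A=1-\frac{B_m}{\|B_m\|},\qquad r=\frac{\rho_m(J)}{\|B_m\|^J}\le1,\qquad \Pi=P_0^{\otimes k}.$$
Then $0\preceq A\preceq1$. Let $y$ be a unit vector with $Ay=0$. Since $(1-A)^J$ dominates the projection onto $y$, we have $\|\Pi y\|^2\le r$.

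Write $V_m=\mathcal S\oplus\mathcal C$. Here $\mathcal S\subset V_0$ holds the server-side layers, and $\mathcal C=\bigoplus_i\mathcal C_i$ holds the client-side copies. Let $c$ be the component of $y$ in $\mathcal C^{\otimes k}$. Set $u=y-c$ and $\eta=\|u\|^2$.

For $k=1$, we have $u\in\mathcal S$ and hence $\eta\le r$. For $k=2$, the operator $B_m$ is a completely positive map on matrices. By the Perron–Frobenius theorem, we may take $y$ to be a positive semidefinite matrix. Its blocks then satisfy $\|y_{\mathcal{SS}}\|_F^2\le r$ and
$$\|y_{\mathcal{SC}}\|_F^2\le\|y_{\mathcal{SS}}\|_F\,\|y_{\mathcal{CC}}\|_F\le\sqrt r .$$
Thus $\eta\le3\sqrt r$.

We claim that
$$N^{-k/2}\le\sqrt r+\sqrt{2J\eta}.\tag{4}$$
This is trivial if $\eta>1/2$. Otherwise, $Ay=0$ gives $\langle c,Ac\rangle=\langle u,Au\rangle\le\eta$, while $\|c\|^2\ge1/2$. The subspaces $\mathcal C_{i_1}\otimes\dots\otimes\mathcal C_{i_k}$ are mutually orthogonal and $A$-orthogonal. So one of them contains a unit vector $v$ with $\langle v,Av\rangle\le2\eta$. Such a vector has $\|\Pi v\|=N^{-k/2}$.

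Let $S=(1-A)^{J/2}$. Then $\|\Pi S\|=\sqrt r$ and $(1-S)^2\preceq1-S^2\preceq JA$. Now (4) follows from $\|\Pi v\|\le\|\Pi Sv\|+\|(1-S)v\|$.

For $k=1$, (4) gives $N^{-1}\le r(1+\sqrt{2J})^2\le6Jr$. For $k=2$, it gives $N^{-2}\le\sqrt r\,(1+\sqrt{6J})^2\le12J\sqrt r$. ∎

### C. Proof of Theorem 1

For real $I$ with $1\le I\le J/\Lambda(Q)$, put $\tau=I/J$ and
$$h_I(z)=\frac z{I-(I-1)z}.$$
We claim that for $0\le z\le Q^{1/J}$ the denominator is positive and
$$z^I\le h_I(z)\le1+\tau(z^J-1).\tag{5}$$

By continuity, it suffices to treat $z>0$. Let $x=J\ln z\le\ln Q$. Since $1-1/z\le\ln z$,
$$\frac{I-(I-1)z}z=1-I\Big(1-\frac1z\Big)\ge1-\tau x>0.$$
Bernoulli's inequality gives $z^{-I}\ge1-I(1-1/z)$, which proves the left half of (5).

For the right half, it suffices to show that $(1-\tau x)^{-1}\le1+\tau(e^x-1)$. For $x\ne0$ this is equivalent to
$$\tau\le\frac1x-\frac1{e^x-1}.$$
The right side extends continuously to $x=0$ and has derivative $-x^{-2}+(2\sinh(x/2))^{-2}<0$. It is therefore at least its value at $x=\ln Q$, which is $1/\Lambda(Q)\ge\tau$. This proves (5).

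By Lemma 3, the spectra of $B_m$ and $B_\ell$ lie in $[0,Q^{1/J}]$. Applying (5), Lemma 2 and (5) again yields
$$M_\ell(I)\preceq[h_I(B_\ell)]_0\preceq[h_I(B_m)]_0\preceq1-\tau+\tau M_m(J).$$
This is (2). ∎

### D. Proof of Theorem 2

Theorem 1 gives the upper bound in (a) and the lower bound on $J_1$ in (b). It remains to construct the instances.

*Part (a).* Let $w=(c,u)$, with $c$ in layer 1 and $u$ in layer 2. For $K>0$, define the orthonormal vectors
$$n=\frac{(K,1)}{\sqrt{1+K^2}},\qquad n'=\frac{(-1,K)}{\sqrt{1+K^2}}.$$
For small $\lambda>0$, set $Z_1=(1+\lambda)nn^\top$ and $Z_i=n'n'^\top$ for $i\ge2$. Then
$$M_2(I)=\frac{(1+\lambda)^I}N\,nn^\top+\frac{N-1}N\,n'n'^\top,$$
so $\lambda J_2\to\ln N$ as $\lambda\to0$.

At $\lambda=0$, the operator $Z$ is an orthogonal projection. Its range meets $V_1$ in the line spanned by the tuple with $y_1=(K,1)$ and $y_i=(-1/K,1)$ for $i\ge2$. Hence the top eigenvalue of $B_1$ is $1$, and it is simple. Normalize $y$. The share of client 1 in $\|y\|^2$ is $\omega=K^2/(K^2+N-1)$, which can take any value in $(0,1)$. Moreover,
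$$\|P_0y\|^2=\frac\omega N+\Big(1-\frac1N\Big)(1-\omega).$$

For $\lambda>0$, the top eigenvalue of $B_1$ is at least $\langle y,B_1y\rangle=1+\lambda\omega$. The corresponding eigenvector tends to $y$ as $\lambda\to0$. Consequently, if $I/J_2\to\tau$,
$$\liminf_{\lambda\to0}\rho_1(I)\ge\Big(1-\frac1N\Big)(1-\omega)\,N^{\tau\omega}.\tag{6}$$

Take $\omega=N^{-1/2}$. The right side exceeds $1$ whenever
$$\tau>\frac{-\ln(1-1/N)-\ln(1-\omega)}{\omega\ln N}=\frac{1+O(N^{-1/2})}{\ln N}.$$
The supremum in (a) is therefore at least $\ln N-o(1)$.

*A perturbation formula.* Let $p$ be a unit vector, and suppose that a symmetric operator on $\mathbb Rp\oplus\mathcal U$ has the form
$$X=\begin{pmatrix}1-\epsilon^2a&\epsilon b^\top+O(\epsilon^2)\\ \epsilon b+O(\epsilon^2)&D+O(\epsilon)\end{pmatrix}.$$
Then, for fixed $n$,
$$\langle p,X^np\rangle=1+\epsilon^2\big(\langle b,\psi_n(D)b\rangle-na\big)+O(\epsilon^3),\tag{7}$$
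where
$$\psi_n(z)=\sum_{j=0}^{n-2}(n-1-j)z^j=\frac{z^n-1-n(z-1)}{(z-1)^2}.$$
To see this, expand the block product. Up to order $\epsilon^2$, a term either stays at $p$ or makes one excursion into $\mathcal U$. An excursion containing $j$ factors $D$ has $n-1-j$ possible positions.

*Part (b).* Fix $x>1$. Choose $t>1$ with $t/(t-1)<x$. Then choose $K>12t$ so large that
$$\Big(1-\frac{12t}K\Big)\frac t{t-1}\Big(1-\frac1{x(t-1)}\Big)>1.\tag{8}$$
Put $\kappa=\ln(NJ)$, and define $\delta,\lambda>0$ and an acute angle $\alpha$ by
$$\delta^2=\frac{K\kappa}J,\qquad(1+\lambda)^J=\frac{NJ}{2K\kappa},\qquad\sin^2\alpha=t\lambda .$$
All three tend to zero, and $\lambda=(1+o(1))\kappa/J$.

The model has four orthonormal coordinates $c,u,s,p$, and we use the same letters for their directions. Layer 1 is the direction $q=c\cos\alpha+s\sin\alpha$. Layer 2 is its orthogonal complement in the $(c,s)$-plane. Layer 3 is the $(u,p)$-plane.

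Let $\theta_1=\sqrt{N-1}$ and $\theta_i=-1/\sqrt{N-1}$ for $i\ge2$. For a unit direction $v$, the tuple $d_v=(\theta_iv)_i$ is a unit vector orthogonal to $V_0$.

Each $Z_i$ is a direct sum of two blocks.

- On $(p,s)$, it is the projection onto $\big(\sqrt{1-\epsilon^2\theta_i^2},\ \epsilon\theta_i\big)$. The small number $\epsilon>0$ is chosen last.
- On $(c,u)$, it is $(1+\lambda)(1-C_i)$. With $\varpi=1/N$, the quadratic form of $C_1$ is $\frac12u^2-\frac12\delta uc+\frac14\delta^2\varpi c^2$. For $i\ge2$, that of $C_i$ is $\frac12u^2+\frac12\delta uc+\frac14\delta^2(1-\varpi)c^2$.

For large $J$, we have $0\preceq Z_i\preceq2$. Clients $2,\dots,N$ are identical, so we work in the invariant subspace on which their models agree. This subspace contains $V_0$.

*Cut 2 is stable at interval $J$.* At this cut the two blocks evolve separately. In the $(p,s)$-block, the step operator lies between $0$ and $1$, so $M_2(J)\preceq M_2(1)$. The latter is a weighted average of projections onto two different lines and has norm below $1$.

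In the $(c,u)$-block, the squared norm is $u^2+\varpi c_1^2+(1-\varpi)c_2^2$. The compression of $\bigoplus_iC_i$ has quadratic form
$$\tfrac14(u-\delta\varpi c_1)^2+\tfrac14\big(u+\delta(1-\varpi)c_2\big)^2 .$$
Its kernel is spanned by a unit vector $\phi=\phi_uu+\phi_cd_c$ with $\phi_c>0$ and $\|P_0\phi\|^2=\phi_u^2\le\delta^2/N$. Its other two eigenvalues are those of the Gram matrix
$$\frac14\begin{pmatrix}1+\delta^2\varpi&1\\1&1+\delta^2(1-\varpi)\end{pmatrix}.$$
This matrix has determinant at least $\delta^2/16$ and trace at most $3/4$, so both eigenvalues lie in $[\delta^2/12,\,3/4]$. The norm of this block of $M_2(J)$ is therefore at most
$$(1+\lambda)^J\Big(\frac{\delta^2}N+e^{-J\delta^2/12}\Big)\le\frac{K\kappa+1}{2K\kappa}<1.$$

*Cut 1 is unstable at interval $I=\lceil x/\lambda\rceil$.* Apply (7) to $B_1$, with $a=1$ and $b=P_1d_s=\sin\alpha\,d_q$. Here $D$ is a compression of the cut-2 operator at $\epsilon=0$ on $p^\perp$. That operator has eigenvalue $1+\lambda$ on $\phi$. It vanishes on the $s$-coordinates, and it is at most $(1+\lambda)(1-\delta^2/12)$ on $\phi^\perp$.

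The vector $\phi+\phi_c\tan\alpha\,d_s$ lies in $V_1$. Its Rayleigh quotient shows that
$$\|D\|\ge(1+\lambda)\cos^2\alpha=1-\eta,\qquad \eta=(t-1+o(1))\lambda.$$
A top unit eigenvector $y$ of $D$ must therefore satisfy
$$1-\langle y,\phi\rangle^2\le\frac{12\sin^2\alpha}{\delta^2}=\frac{12t}K+o(1).$$
Also, $\|\phi-d_q\|\to0$.

The polynomial $\psi_I$ is nonnegative and nondecreasing on $[0,\infty)$, and $\psi_I(1-\eta)\ge(I\eta-1)/\eta^2$. Hence
$$\frac{\langle b,\psi_I(D)b\rangle}I\ge\Big(1-\frac{12t}K-o(1)\Big)\frac{t\lambda}\eta\Big(1-\frac1{I\eta}\Big).$$
By (8), this exceeds $1$ for large $J$. For each such $J$, (7) gives $\rho_1(I)>1$ once $\epsilon$ is small enough. Thus $J_1\le(x+o(1))J/\kappa$. Since $x>1$ was arbitrary, a diagonal choice proves (b). ∎

### E. Proof of Theorem 3

For the lower bound, take $I=J_2$ and $\omega=1-1/\ln N$ in (6). This gives $(N-1)/(e\ln N)$ for $N\ge3$.

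For the upper bound, let $\rho_L(I)<1$, so that $\|B_L\|^I\le N$ by Lemma 3. Define $\sigma>0$ by $\sigma^I=Ne^{1/\ln N}$, and set
$$h(z)=\sigma^I\Big(1-\frac1I\Big)^{I-1}\frac z{I(\sigma-z)},$$
with $0^0=1$. Maximizing $z^{I-1}(\sigma-z)$ shows that $z^I\le h(z)$ on $[0,\sigma)$.

For $0<z^I\le N$, put $x=I\ln(\sigma/z)\ge1/\ln N$. We have
$$I\Big(\frac\sigma z-1\Big)\ge x\Big(1+\frac x{2I}\Big),\qquad\Big(1-\frac1I\Big)^{I-1}\le\min\Big\{1,\frac{1+2/I}e\Big\}.$$
Thus $h(z)\le\sigma^I\ln N$ throughout this range, and $h(z)\le\sigma^I/(ex)$ if $x\ge4$. Use the first bound when $z^I>\ln^3N$ and the second otherwise. For large $N$ and every $I$, this gives
$$h(z)\le\sigma^I\Big(\frac1{e(\ln N-3\ln\ln N)}+\frac{z^I}{\ln^2N}\Big).$$
By Lemma 2, $M_\ell(I)\preceq[h(B_L)]_0$. Since $[B_L^I]_0\prec1$, the result follows. ∎

### F. Proofs of Theorem 4 and Corollary 1

We use three classical facts.

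1. If the Hankel matrix $(a_{i+j})_{i,j\ge0}$ is positive semidefinite, then $a_n=\int s^n\,d\nu(s)$ for a positive measure $\nu$ on $\mathbb R$ (Hamburger's theorem [19]).
2. If $G$ is continuous and operator convex on $[0,1)$ with $G(0)=0$, then $G(z)/z$ is operator monotone on $(0,1)$ [16, Thm. V.2.9].
3. If a $C^1$ function $g$ is operator monotone, then the kernel $\frac{g(z)-g(z')}{z-z'}$ is positive semidefinite [16, Thm. V.3.4].

*Part (a).* Write $\pi_{n+2}=\int s^n\,d\nu(s)$, and assume $z_*=\|B_L\|>0$. Since $G(z_*)<\infty$, the even moments force $\nu$ to be supported on $[-1/z_*,1/z_*]$. For $0\le z<z_*$,
$$G(z)=\pi_1z+\int\frac{z^2}{1-sz}\,d\nu(s).$$
Lemma 2 gives $[G(\theta B_\ell)]_0\preceq[G(\theta B_m)]_0$ for $\ell<m$ and $0<\theta<1$. Let $\theta\uparrow1$.

*Part (b).* Suppose that $G$ were operator convex on $(0,1)$, and hence on $[0,1)$. By facts 2 and 3, the kernel
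$$\frac{G(z)/z-G(z')/z'}{z-z'}=\sum_{i,j\ge1}\pi_{i+j}z^{i-1}z'^{\,j-1}$$
would be positive semidefinite. Taking divided differences in both variables and letting the nodes tend to zero would show that $(\pi_{i+j})$ is positive semidefinite, a contradiction.

Hence there are symmetric matrices $D',D''$ with spectra in $(0,1)$, and a vector $x$, for which
$$\Big\langle x,\Big(\frac{G(D')+G(D'')}2-G\Big(\frac{D'+D''}2\Big)\Big)x\Big\rangle\tag{9}$$
is negative. We may take them real by viewing a complex space as a real one. Since $\pi_1\ne1$, the function $G$ is strictly convex, so distinct scalars $D',D''$ make (9) positive. After rescaling $x$, (9) can therefore take any real value.

For $j=2,\dots,L$, choose $(D_j',D_j'',x_j)$ so that (9) equals $r_j-r_{j-1}$. With a scalar $x_1$ to be fixed, let
$$D=\tfrac12\oplus\bigoplus_{j=2}^L(D_j'\oplus D_j''),\qquad v=x_1\oplus\bigoplus_{j=2}^L\frac{(x_j,x_j)}{\sqrt2},$$
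and call the underlying space $\mathcal U$. Layer 1 consists of the scalar coordinate and all the diagonal subspaces $\{(x,x)\}$. Layer $j\ge2$ consists of the $j$-th antidiagonal subspace $\{(x,-x)\}$. Let $\mathcal U_\ell$ be the span of the first $\ell$ layers, and let $D_\ell$ be the compression of $D$ to it. Then $v\in\mathcal U_1$ and
$$\langle v,G(D_j)v\rangle-\langle v,G(D_{j-1})v\rangle=r_j-r_{j-1},\qquad j\ge2.\tag{10}$$

Add one more coordinate $p$ to layer $L$. With $b=(1-D)v$, define two clients by
$$Z_{1,2}=\begin{pmatrix}1-\epsilon^2a&\pm\epsilon b^\top\\ \pm\epsilon b&D\end{pmatrix}.$$
These matrices lie between $0$ and $2$ for small $\epsilon$.

Let $S=\mathrm{diag}(1,-1)$ on $\mathbb Rp\oplus\mathcal U$. The state space is the orthogonal sum of $\{(y,Sy)\}$ and $\{(y,-Sy)\}$, and $Z$ acts on each summand by $y\mapsto Z_1y$. The space $V_\ell$ splits accordingly. In the first summand it is given by $y\in\mathbb Rp\oplus\mathcal U_\ell$. In the second it is given by $y\in\mathcal U$ if $\ell<L$, and it is unrestricted if $\ell=L$.

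A period of length $n$ therefore acts on $\mathbb Rp\oplus\mathcal U$ by a block diagonal matrix $m_n\oplus M_n'$, where $m_n$ is a scalar. At $\epsilon=0$, we have $m_n=1$ and $M_n'=D^n$. Since $G$ is finite beyond $1$, the series
$$M_\ell(\pi)=\sum_n\pi_n(m_n\oplus M_n')^{\otimes k}$$
converges uniformly for complex $\epsilon$ near $0$. It can thus be expanded term by term. At $\epsilon=0$, every block containing a factor $M_n'$ has norm at most $\|D\|<1$. So $\rho_\ell(\pi)=\sum_n\pi_nm_n^k$ for small $\epsilon$.

Let $\bar n=\sum_nn\pi_n$ and $\chi(z)=G(z)-1+\bar n(1-z)$, which is positive on $(0,1)$. For $\ell\ge1$, the projection of $b$ onto $\mathcal U_\ell$ is $(1-D_\ell)v$. Hence (7) gives
$$\rho_\ell(\pi)=1+k\epsilon^2\big(\langle v,\chi(D_\ell)v\rangle-\bar na\big)+O(\epsilon^3).$$
For $\ell=0$, it gives $\rho_0(\pi)=1-k\epsilon^2\bar na+O(\epsilon^3)$.

Choose $x_1$ so large that $\langle v,\chi(D_1)v\rangle>r_1$. Then choose $a>0$ so that the bracket equals $r_1$ at $\ell=1$. Since $\langle v,D_\ell v\rangle$ is the same for all $\ell\ge1$, (10) shows that the bracket equals $r_\ell$ for every $\ell\ge1$. This proves (b).

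*Corollary 1.* For a geometric law, or a law supported on $\{1,2\}$, the Hankel matrix is positive semidefinite of rank at most one. Conversely, suppose that $\pi$ has bounded support and $\pi_{n+2}=\int s^n\,d\nu$. A vanishing even moment forces $\nu$ to be concentrated at $0$, so $\pi_n=0$ for $n\ge3$. ∎

### G. Proof of Theorem 5

*Part (a).* Translate so that $w^*=0$. Let
$$E(y)=\gamma\Big(\frac1N\sum_if_i(y_i)-f(0)\Big).$$
This function is $1$-smooth, and split training is gradient descent on $E|_{V_\ell}$ with step $1$.

The minimum of $\langle x,A_ix\rangle+\frac1T\|x-w\|^2$ over $x$ is $\langle w,A_i(1+TA_i)^{-1}w\rangle$. Taking $w=\bar y$ and using (3), we obtain
$$\frac1N\sum_i\langle y_i,A_iy_i\rangle\ge\mu\|\bar y\|^2-\frac1T\|y^\perp\|^2.$$
With Assumption 3, this gives
$$E(z)\ge E(y)+\langle\nabla E(y),z-y\rangle+\frac\mu2\|\bar z-\bar y\|^2-\frac{\|(z-y)^\perp\|^2}{2T}.\tag{11}$$

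Write $E_t=E(y^t)$. Smoothness gives $\|y^{t+1}-y^t\|^2\le2(E_t-E_{t+1})$, so $E_t$ is nonincreasing. Expanding the square and using (11), we get, for every $z\in V_\ell$,
$$\|y^{t+1}-z\|^2\le\|y^t-z\|^2+2\big(E(z)-E_{t+1}\big)+\frac{\|(y^t-z)^\perp\|^2}T.\tag{12}$$

Let $W=\|(y^I)^\perp\|^2$, and recall that $I\le T/4$. Applying (12) from round $t$ onward with $z=y^t$ yields
$$\|y^I-y^t\|^2\le2Ie^{I/T}(E_t-E_I)\le3I(E_t-E_I).$$
Therefore $\|(y^t)^\perp\|^2\le2W+6I(E_t-E_I)$. Now sum (12) with $z=0$ and use $(y^0)^\perp=0$:
$$\begin{aligned}\|w^+\|^2+W&\le\|w\|^2-2\sum_{t=1}^IE_t+\frac W2+\frac32\sum_{t=1}^I(E_t-E_I)\\&\le\|w\|^2-2IE_I+\frac W2 .\end{aligned}$$

The tuple $\nabla E(0)$ has mean zero, and $(y^I)^\perp$ is supported on the first $\ell$ layers. So (11), with $y=0$ and $z=y^I$, gives
$$2IE_I\ge\mu I\|w^+\|^2-\frac W4-2\gamma I\zeta_\ell\sqrt W .$$
Combining the last two displays,
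$$(1+\mu I)\|w^+\|^2\le\|w\|^2-\frac W4+2\gamma I\zeta_\ell\sqrt W\le\|w\|^2+4\gamma^2I^2\zeta_\ell^2 .$$

*Part (b).* Assumption 3 implies $A_i\preceq1$, so the hypothesis places the spectrum of $1-A_i$ in $[0,N^{1/J}]$. Apply (5) with $Q=N$, $I=T+1$ and $z=1-a$. The denominator of $h_I$ is then $1+Ta>0$, and
$$h_I(1-a)=1-\frac{Ia}{1+Ta}.$$
The right half of (5) becomes
$$\frac a{1+Ta}\ge\frac{1-(1-a)^J}J.$$
Applying this to each $A_i$ and averaging gives (3) with $\mu=g/J$. ∎
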